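# A Necessary and Sufficient Condition for the Consistency of a Cross-Validated Kullback-Leibler Divergence Estimator, and the Effect of Bias Reduction on Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ngom, Djibril Moussa and Nkurunziza estimate the Kullback-Leibler divergence (KLD) with a bias reduced kernel density estimator whose bandwidth is chosen by least squares cross-validation. We determine the densities for which this procedure is consistent, for a class of smooth kernels containing the Gaussian kernel and its bias reduced version. Under entropy and moment conditions, it is consistent if and only if the characteristic function $\psi$ of the data satisfies $\int_T^{2T}|\psi|^2\to0$. The same condition, with no other assumption on the density, characterizes the $L_1$ consistency of the cross-validated density estimator. At the threshold, which contains the $\chi^2_1$ law, the bandwidth is of order $1/n$ and the KLD estimator converges to a Poisson shot noise functional. There, bias reduction makes the model selection test prefer a false model to the true one. This cannot happen with a nonnegative kernel.

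## 1. Introduction

Consider an iid sample $X_1,\dots,X_n$ from an unknown density $f$ on $\mathbb R$, and a candidate model $g$. Their discrepancy $\mathcal D_{KL}(f,g)=\int f\log(f/g)$ can be estimated by replacing $f$ with a kernel estimator. Ngom, Djibril Moussa and Nkurunziza [12] use the bias reduced estimator of Xie and Wu [18] for this purpose. They discard the region where it is negative or very small, select its bandwidth by the cross-validation method of Rudemo [14] and Bowman [2], and compare models through the estimated divergences.

Their consistency theorem concerns bandwidths in a deterministic interval $[a_n,b_n]$ with $na_n/\log n\to\infty$. Their cross-validation runs over all $h>0$. In their simulations, which use discrete data, the estimated divergence increases with $n$ even under the correct model. This raises a question: *how concentrated may a density be before the complete procedure fails, and which model does it select then?*

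Several parts of the procedure have been studied separately. Devroye [3] proved that, for deterministic bandwidths, $h\to0$ and $nh\to\infty$ are necessary and sufficient for $L_1$ consistency. Stone [15] showed that cross-validation is asymptotically optimal for bounded densities, and van Es [8] studied the selected bandwidth for densities with jumps and kinks. Devroye [4] showed that the cross-validated estimator is inconsistent for certain densities with a high infinite peak. This is the work closest to ours; it gives counterexamples and not a characterization. Mildenberger [11] found that the consistency of another selector, the discrepancy principle, also depends on the sharpness of a peak.

For entropy, Bouzebda and Elhattab [1] used the methods of Einmahl and Mason [7] to obtain uniform in bandwidth consistency for bounded Lipschitz densities. Paninski and Yajima [13] studied strongly undersmoothed kernel entropy estimators. Devroye and Györfi [6] characterized the consistency in mean of the nearest neighbour entropy estimator by a logarithmic moment. Hall and Murison [9] examined how removing the negative part of a higher order kernel estimator affects its squared error.

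We show that the answer is governed by the characteristic function $\psi$ of $f$, through
$$\mathcal E(T)=\int_T^{2T}|\psi(t)|^2\,dt .$$
The cross-validated estimators of $f$ and of the KLD are consistent exactly when $\mathcal E(T)\to0$. For a decreasing density on $(0,\infty)$ this means that $\sqrt x f(x)\to0$ as $x\to0$. To our knowledge no necessary and sufficient condition was known, even for the ordinary Gaussian kernel.

We also find the almost sure behaviour of the KLD estimator for every limit of $nh$ in $[0,\infty]$. It shows that model selection does not deteriorate monotonically as the peak grows. Among Gamma data, the bias reduced procedure eventually selects the closer of two models for every shape parameter except $1/2$. At shape $1/2$ it can prefer a false model to the true one.

Section 2 reviews the estimators, and Section 3 describes the cross-validation bandwidth. The density estimator is treated in Section 4 and the KLD estimator in Section 5. Section 6 gives the consequences for testing, Section 7 works out the Gamma family, and Section 8 concludes.

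## 2. A review of the bias reduced estimator and its cross-validation

Let $K$ be a symmetric density with variance $\mu_2$, and write $k_h=h^{-1}k(\cdot/h)$ for any function $k$. The bias reduced estimator subtracts from the ordinary kernel estimator $h^2\mu_2/2$ times its second derivative. It therefore equals
$$\hat f_{n,h}(x)=\frac1n\sum_{i=1}^n\varphi_h(x-X_i)=(\varphi_h*\nu_n)(x),$$
where $\varphi=K-\frac{\mu_2}2K''$ and $\nu_n$ is the empirical measure. We allow any $\varphi$ satisfying the following condition, which is assumed throughout.

**(H.1)** $\varphi$ is a real even Schwartz function with $\int\varphi=1$, and $\tilde\varphi(t)=\int e^{itu}\varphi(u)du$ is strictly decreasing on $[0,\infty)$.

In particular $0<\tilde\varphi\le1$. Put
$$R=\int\varphi^2,\qquad \kappa=\int\varphi^+\ge1 .$$
The standard normal density $K$ satisfies (H.1), with $\kappa=1$. So does its bias reduced version $\varphi(u)=\frac12(3-u^2)K(u)$, which is the kernel used in the simulations of [12]. For this kernel
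$$\tilde\varphi(t)=(1+t^2/2)e^{-t^2/2},\qquad R=\frac{27}{32\sqrt\pi},\qquad \kappa\approx1.071 .$$

The cross-validation criterion of [12] is
$$MCV(h)=\int\hat f_{n,h}^2-\frac2{n(n-1)}\sum_{i\ne j}\varphi_h(X_i-X_j).$$
Set $L=2\varphi-\varphi*\varphi$ and $L_n=L+\frac2{n-1}\varphi$. Their Fourier transforms
$$w=1-(1-\tilde\varphi)^2,\qquad w_n=w+\tfrac2{n-1}\tilde\varphi$$
are strictly decreasing on $[0,\infty)$. Let $\psi_n$ be the empirical characteristic function. Expanding the square gives
$$MCV(h)=\frac1{nh}\Big[R-\frac1n\sum_{i\ne j}L_n\Big(\frac{X_i-X_j}h\Big)\Big].\tag{1}$$
Adding and subtracting the diagonal terms gives the familiar Fourier form (compare [16]):
$$MCV(h)=\frac{2\varphi(0)}{(n-1)h}-\frac1\pi\int_0^\infty w_n(ht)|\psi_n(t)|^2dt.\tag{2}$$

Almost surely the observations are distinct, so $MCV(h)\to+\infty$ as $h\to0$. As $h\to\infty$, we have $h\,MCV(h)\to-L(0)<0$. Hence the minimum over $h>0$ is attained. We denote by $\hat h_n$ any measurable minimizer.

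The letter $C$ stands for constants that do not depend on $n$ or $h$. We use two standard facts.

* *McDiarmid's inequality* [10]. If changing one observation changes a statistic $S$ by at most $b$, then $\mathbb P(|S-\mathbb ES|>\delta)\le2\exp(-2\delta^2/(nb^2))$. Its use for integrals of kernel estimators goes back to Devroye [5].
* *Lebesgue points.* If $\ell$ is integrable or bounded, then for almost every $x$,
$$\int\frac{|\ell(x-hu)-\ell(x)|}{1+u^2}\,du\to0\qquad(h\to0).\tag{3}$$

## 3. The cross-validation bandwidth for an arbitrary density

We consider the condition
$$\mathcal E(T)\to0\quad\text{as }T\to\infty.\tag{E}$$
To describe what happens when it fails, we also consider, for $0<\beta\le1$, the condition that for some $c>0$
$$T^{\beta-1}\int_T^{sT}|\psi(t)|^2dt\to c\int_1^st^{-\beta}dt\quad\text{for every }s>1.\tag{E$_\beta$}$$
The latter holds, for instance, if $|\psi(t)|^2\sim ct^{-\beta}$.

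**Theorem 1.** *Let $f$ be any density.*

*(a) $\hat h_n\to0$ a.s.*

*(b) If (E) holds, then $n\hat h_n\to\infty$ a.s. If $n\hat h_n\to\infty$ in probability, then (E) holds.*

*(c) If $(E_\beta)$ holds, then*
$$n\hat h_n^\beta\to\frac{\pi R}{c\gamma_\beta}\quad a.s.,\qquad\text{where }\gamma_\beta=\int_0^\infty t^{1-\beta}|w'(t)|\,dt .$$
*In particular, $n\hat h_n\to\pi R/c$ a.s. under $(E_1)$.*

The proof rests on two lemmas. Put $q(t)=w(t)-w(2t)$. This is an even Schwartz function, positive for $t\neq0$.

**Lemma 1.** *On the event $\{\hat h_n\ge2h\}$,*
$$\frac{nh}\pi\int_0^\infty q(ht)|\psi_n(t)|^2dt\le4\varphi(0).$$

*Proof.* On this event, monotonicity gives $w_n(ht)-w_n(\hat h_nt)\ge q(ht)$. Insert (2) in the inequality $MCV(\hat h_n)\le MCV(h)$, drop the positive term $2\varphi(0)/((n-1)\hat h_n)$, and use $n-1\ge n/2$. ∎

**Lemma 2.** *Suppose that $\mathcal E(T)=O(T^{1-\beta})$ as $T\to\infty$, with $0<\beta\le1$. Let $J$ be an even Schwartz function and let $A>0$. Then almost surely, uniformly in $0<h\le An^{-1/\beta}$,*
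$$\frac1n\sum_{i\ne j}J\Big(\frac{X_i-X_j}h\Big)=\frac{nh}\pi\int_0^\infty\tilde J(ht)|\psi(t)|^2dt+o(1)=O(\log n).$$

*Proof.* Fourier inversion and summation over dyadic intervals give, for $h\le1$,
$$\mathbb EJ\Big(\frac{X_1-X_2}h\Big)=\frac h\pi\int_0^\infty\tilde J(ht)|\psi(t)|^2dt=O\big(h^\beta\log(e/h)\big).\tag{4}$$
So the main term is $O(\log n)$, and it differs from the expectation of the left side by $O(n^{-1}\log n)$. It remains to bound the fluctuations.

Define
$$p(r)=\mathbb P(|X_1-X_2|\le r),\qquad N_n(r)=\#\{(i,j):i\ne j,\ |X_i-X_j|\le r\},$$
and $D_n(r)=N_n(r)/n-(n-1)p(r)$. Taking a Gaussian $J$ in (4) shows that $p(r)\le Cr^\beta\log(e/r)$ for $r\le1$. With $r_n=n^{-0.95/\beta}$ we thus have $p(2r_n)\le n^{-0.94}$ for large $n$.

For every $x$, $\mathbb P(|X_1-x|\le r)^2\le p(2r)$. The variance formula for $U$-statistics therefore gives, for $r\le r_n$,
$$\operatorname{Var}D_n(r)\le4n\,p(2r)^{3/2}+2p(r)\le6n^{-0.41}.$$
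Fix $\delta>0$. Since $p$ is continuous, $[0,r_n]$ can be cut into at most $1+n^{0.06}/\delta$ intervals on each of which $np$ increases by at most $\delta$. Chebyshev's inequality at the endpoints, and the monotonicity of $N_n$ and $p$, yield
$$\mathbb P\Big(\sup_{r\le r_n}|D_n(r)|>2\delta\Big)\le C_\delta\,n^{-0.35}.$$

These probabilities are summable along $n_k=k^4$. For $n_k\le n\le n_{k+1}$ and $r\le r_{n_{k+1}}$, we have $N_{n_k}(r)\le N_n(r)\le N_{n_{k+1}}(r)$ and $(n_{k+1}-n_k)p(r)=O(k^{-0.76})$. Hence
$$\sup_{r\le r_n/2}|D_n(r)|\to0\quad a.s.$$

Finally, the centered sum in the lemma equals $-\int_0^\infty J'(s)D_n(sh)\,ds$. The range $s\le r_n/(2h)$ contributes $o(1)$ uniformly. Since $|D_n|\le n$, the rest contributes at most $n\int_{s>n^{0.05/\beta}/(2A)}|J'(s)|ds$, which tends to $0$. ∎

*Proof of Theorem 1.* (a) For fixed $h$, the integral in Lemma 1 converges a.s. to $\int_0^\infty q(ht)|\psi(t)|^2dt>0$. Hence $\hat h_n<2h$ eventually.

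(b) We have $\mathbb E|\psi_n(t)-\psi(t)|^2\le1/n$ and
$$\mathcal E(1/h)\le2\int_{1/h}^{2/h}|\psi_n|^2+2\int_{1/h}^{2/h}|\psi_n-\psi|^2 .$$
Multiply by the indicator of $\{\hat h_n\ge2h\}$ and take expectations. As $\min_{[1,2]}q>0$, Lemma 1 gives
$$\mathcal E(1/h)\,\mathbb P(\hat h_n\ge2h)\le\frac C{nh},\tag{5}$$
where $C$ depends only on $\varphi$. Suppose that $n\hat h_n\to\infty$ in probability. Taking $h=1/T$ and $n=\lceil AT\rceil$ in (5), we get $\limsup\mathcal E(T)\le C/A$ for every $A$. This is (E).

For the other direction, differentiate (1):
$$nh^2MCV'(h)=-R+\frac1n\sum_{i\ne j}J_n\Big(\frac{X_i-X_j}h\Big),\qquad J_n(u)=(uL_n(u))'.$$
The Fourier transform of $(uL)'$ is $-tw'(t)$. Apply Lemma 2 to $(uL)'$ and to $(u\varphi)'$. Under the hypothesis of that lemma we obtain, a.s. and uniformly in $h\le An^{-1/\beta}$,
$$nh^2MCV'(h)=-R+nh\,v(h)+o(1),\qquad v(h)=\frac1\pi\int_0^\infty ht\,|w'(ht)|\,|\psi(t)|^2dt.\tag{6}$$

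Under (E) the function $\mathcal E$ is bounded, so (6) holds with $\beta=1$. Moreover
$$v(h)\le\sum_{j\in\mathbb Z}\Big(\sup_{2^j\le t\le2^{j+1}}t|w'(t)|\Big)\mathcal E(2^j/h)\to0\qquad(h\to0)$$
by dominated convergence. For each $A$, we thus eventually have $MCV'<0$ on $(0,A/n]$, and so $n\hat h_n>A$.

(c) Under $(E_\beta)$ we have $\mathcal E(T)\le CT^{1-\beta}$ for all $T>0$. The measures $h^{-\beta}|\psi(t/h)|^2dt$ converge vaguely on $(0,\infty)$ to $ct^{-\beta}dt$, and they give mass at most $C2^{j(1-\beta)}$ to $[2^j,2^{j+1}]$. Consequently, for continuous $k$ with $|k(t)|\le C\min(t,t^{-2})$,
$$h^{1-\beta}\int_0^\infty k(ht)|\psi(t)|^2dt\to c\int_0^\infty k(t)t^{-\beta}dt.\tag{7}$$

Take $h=An^{-1/\beta}$ and $\tilde J=q$. By Lemma 2 and (7), the left side in Lemma 1 converges a.s. to
$$J(0)+\frac{cA^\beta}\pi\int_0^\infty q(t)t^{-\beta}dt,$$
which exceeds $4\varphi(0)$ for large $A$. Hence $\hat h_n<2An^{-1/\beta}$ eventually, and (6) applies at $h=\hat h_n$, where $MCV'$ vanishes. By (7), $hv(h)\sim c\gamma_\beta h^\beta/\pi$, and the limit follows. Lastly, $\gamma_1=w(0)=1$. ∎

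By Plancherel's theorem, (E) holds for every square integrable density. For monotone densities it has an elementary form.

**Proposition 1.** *A nonincreasing density on $(0,\infty)$ satisfies (E) if and only if $\sqrt x\,f(x)\to0$ as $x\downarrow0$.*

*Proof.* Let $F$ be the distribution function. The level sets of $f$ are intervals, so $|\int_{1/t}^\infty e^{itx}f(x)dx|\le2f(1/t)/t$. Hence $|\psi(t)|\le3F(1/t)$. If $\sqrt xf(x)\to0$, this is $o(t^{-1/2})$, and (E) follows.

Conversely, (E) and the Cauchy-Schwarz inequality give $\int_T^{2T}|\psi|=o(\sqrt T)$. Therefore
$$xf(x)\le F(x)\le e^{1/2}\,\mathbb Ee^{-X_1^2/(2x^2)}\le Cx\int_0^\infty e^{-x^2t^2/2}|\psi(t)|dt=o(\sqrt x).\qquad∎$$

Thus (E) is strictly weaker than square integrability, since it allows a peak of order $(x\log(1/x))^{-1/2}$.

## 4. Strong consistency of the cross-validated density estimator

**Theorem 2.** *For any density $f$, the following are equivalent:*

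*(i) condition (E);*

*(ii) $\int|\hat f_{n,\hat h_n}-f|\to0$ a.s.;*

*(iii) $\int|\hat f_{n,\hat h_n}-f|\to0$ in probability.*

To prove this we describe $\hat f=\hat f_{n,h}$ for all small bandwidths. For $\lambda\in[0,\infty]$, a *$\lambda$-sequence* is a sequence of pairs $(n,h)$ along which $n\to\infty$, $h\to0$ and $nh\to\lambda$. When we say that a statement holds *a.s. along every $\lambda$-sequence*, the null set depends neither on the sequence nor on $\lambda$. Such statements therefore apply to bandwidths chosen from the data.

For $0<t<\infty$, let $\Pi_t$ be a Poisson process of intensity $t$ on $\mathbb R$. Define the normalized shot noise and two of its moments by
$$W_t=\frac1t\sum_{u\in\Pi_t}\varphi(u),\qquad m(t)=\mathbb EW_t^+,\qquad\eta(t)=\mathbb E\big[W_t^+\log W_t^+\big],$$
with $0\log0=0$. Set $W_\infty=1$, $m(\infty)=1$, $\eta(\infty)=0$ and $m(0)=\kappa$. For $\lambda>0$, put $Y_\lambda(x)=f(x)W_{\lambda f(x)}$ if $f(x)>0$, and $Y_\lambda(x)=0$ otherwise.

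**Lemma 3.** *The function $m$ is nonincreasing, and it tends to $\kappa$ at $0$ and to $1$ at $\infty$. For $0<t<\infty$, the variable $W_t$ is not constant and $\eta(t)>0$. If $\kappa>1$, then also $m(t)>1$.*

*Proof.* By Campbell's formula, $W_t$ has mean $1$ and variance $R/t$, and $m(t)\le\int\varphi^+=\kappa$. In particular $1\le m(t)\le1+\sqrt{R/t}$.

If $s<t$ and $\Pi_s$ is obtained by thinning $\Pi_t$, then $\mathbb E[W_s\mid\Pi_t]=W_t$. Jensen's inequality gives $m(s)\ge m(t)$.

Considering the event that $[-M,M]$ contains exactly one point, we get
$$m(t)\ge e^{-2Mt}\int_{-M}^M\varphi^+-\int_{|u|>M}|\varphi| .$$
This gives the limit at $0$. The inequality $y^+\log y^+\ge y-1$ is strict for $y\ne1$, so $\eta(t)>0$.

If $\kappa>1$, then $\varphi<-\delta$ on some interval, for some $\delta>0$. Take $M$ large. With positive probability, $[-M,M]$ contains a single point, this point lies in that interval, and the points outside $[-M,M]$ contribute less than $\delta$ to the sum. Then $W_t<0$, so $m(t)=1+\mathbb EW_t^->1$. ∎

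**Lemma 4.** *Let $\Psi$ be measurable on $\mathbb R^2$, with $\Psi(x,0)=0$ and $|\Psi(x,y)-\Psi(x,y')|\le C|y-y'|$. Then a.s., along every $\lambda$-sequence with $\lambda>0$,*
$$\int\Psi(x,\hat f(x))\,dx\to\int\mathbb E\,\Psi(x,Y_\lambda(x))\,dx .$$

*Proof.* Call the left side $S_n(h)$. Changing one observation changes it by at most $C/n$. It is also Lipschitz in $\log h$, uniformly in the sample, because
$$\|\varphi_h-\varphi_{h'}\|_1\le\|(u\varphi)'\|_1\,|\log(h/h')| .$$
Apply McDiarmid's inequality on a grid of mesh $1/n$ in $\log h$. The Borel-Cantelli lemma gives
$$\sup_{n^{-2}\le h\le1}|S_n(h)-\mathbb ES_n(h)|\to0\quad a.s.$$

It remains to find the limit of the expectations along a deterministic $\lambda$-sequence. Let $x$ satisfy (3) for $f$. Then $\mathbb E\hat f(x)\to f(x)$ and $\operatorname{Var}\hat f(x)=O(1/(nh))$. If $\lambda<\infty$, then moreover
$$\mathbb Ee^{is\hat f(x)}=\Big(1+h\int\big(e^{is\varphi(u)/(nh)}-1\big)f(x-hu)du\Big)^n\to\exp\Big(\lambda f(x)\int\big(e^{is\varphi(u)/\lambda}-1\big)du\Big),$$
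which is the characteristic function of $Y_\lambda(x)$.

So for every $\lambda\in(0,\infty]$, $\hat f(x)$ converges in law to $Y_\lambda(x)$ with bounded second moments. Hence $\mathbb E\Psi(x,\hat f(x))\to\mathbb E\Psi(x,Y_\lambda(x))$. These functions of $x$ are dominated by $C|\varphi|_h*f$, which converges in $L_1$. Their integrals therefore converge. ∎

**Lemma 5.** *Let $\ell$ be bounded and measurable. Then a.s., along every $0$-sequence, $\int\hat f^+\ell\to\kappa\int f\ell$.*

*Proof.* For $a>0$, let $B_n(a)$ be the proportion of observations that lie within $a/n$ of another observation. Changing one observation changes it by at most $5/n$. Also
$$\mathbb EB_n(a)\le\mathbb E\min\Big\{1,\ n\int_{X_1-a/n}^{X_1+a/n}f\Big\}\to\mathbb E\min\{1,2af(X_1)\}.$$
By McDiarmid's inequality, $\lim_{a\to0}\limsup_nB_n(a)=0$ a.s. So along a $0$-sequence, and for each $M$, the proportion of observations with a neighbour within $2Mh$ tends to $0$.

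Delete these observations from the sum defining $\hat f$, and replace $\varphi$ by $\varphi1_{[-M,M]}$. The remaining summands have disjoint supports, so the positive part of their sum is the sum of their positive parts. It follows that
$$\limsup\|\hat f^+-(\varphi^+)_h*\nu_n\|_1\le2\int_{|u|>M}|\varphi| .$$
As $M$ is arbitrary,
$$\int\hat f^+\ell=\frac1n\sum_{i=1}^n\big((\varphi^+)_h*\ell\big)(X_i)+o(1).$$

By (3), the uniformly bounded functions $\omega_k=\sup_{h\le1/k}|(\varphi^+)_h*\ell-\kappa\ell|$ decrease to $0$ almost everywhere. The strong law of large numbers, applied to $\ell$ and to each $\omega_k$, completes the proof. ∎

*Proof of Theorem 2.* Apply Lemma 4 with $\Psi(x,y)=|y-f(x)|-f(x)$. Along every $\lambda$-sequence with $\lambda>0$,
$$\|\hat f-f\|_1\to\int f\,\mathbb E|W_{\lambda f}-1| .$$
This limit is $0$ for $\lambda=\infty$ and positive otherwise. By Theorem 1, (i) implies (ii), and (ii) clearly implies (iii).

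Along a $0$-sequence, the set $\bigcup_i[X_i-Mh,X_i+Mh]$ has measure tending to $0$. The integral of $|\hat f|$ outside it is at most $\int_{|u|>M}|\varphi|$. Thus $\liminf\|\hat f-f\|_1\ge1$.

Now assume (iii). Every subsequence has a further subsequence along which the error tends to $0$ a.s. By the two preceding paragraphs and Theorem 1(a), $n\hat h_n$ has a.s. no finite limit point along it. Hence $n\hat h_n\to\infty$ in probability, and Theorem 1(b) gives (i). ∎

## 5. The Kullback-Leibler divergence estimator

Fix an interval $I$ with $\mathbb P(X_1\in I)=1$, and thresholds $\varepsilon_n\ge0$ tending to $0$. Define
$$\widehat{\mathcal D}_{n,h}(g)=\int_{A_n}\hat f_{n,h}\log\frac{\hat f_{n,h}}g,\qquad A_n=\{x\in I:\hat f_{n,h}(x)\ge\varepsilon_n\}.$$
For $I=\mathbb R$ this is the estimator of [12]. Other intervals accommodate models, such as the Gamma laws, that vanish outside $I$.

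Fix also a number $\rho\ge0$ and a finite set $Z$, and put
$$G(x)=\log(e+|x|)+|x|^\rho+\sum_{z\in Z}\log^+\frac1{|x-z|}.$$
We call a density $g$ *admissible* if $|\log g|\le CG$ almost everywhere on $I$. The normal, Student, Gamma, Beta and Weibull densities are admissible for suitable $I$, $\rho$ and $Z$. On the true density we assume only:

**(H.2)** $\int f\log^+f<\infty$ and $\int fG<\infty$.

Since $y\log^+(z/y)\le z$ for $y,z>0$, we have
$$y\log^+(1/y)\le2yG(x)+e^{-2G(x)}.\tag{8}$$
The function $e^{-2G}$ is integrable, so (H.2) implies $\int f|\log f|<\infty$.

**Theorem 3.** *Assume (H.2). Let $g$ be admissible, and let $\ell$ be measurable with $|\ell|\le CG$ on $I$. Then a.s., along every $\lambda$-sequence and for every choice of $\varepsilon_n\to0$:*

*(a) for $0\le\lambda\le\infty$,*
$$\int_{A_n}\hat f\,\ell\to\int f\,m(\lambda f)\,\ell\,;$$

*(b) for $0<\lambda\le\infty$,*
$$\widehat{\mathcal D}_{n,h}(g)\to\mathcal D_\lambda(f,g):=\int f\Big[m(\lambda f)\log\frac fg+\eta(\lambda f)\Big],$$
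*where the limit is finite and $\mathcal D_\infty=\mathcal D_{KL}$;*

*(c) for $\lambda=0$,*
$$\widehat{\mathcal D}_{n,h}(g)\sim\kappa\log\frac1{nh}.$$

**Theorem 4.** *Assume (H.2). If (E) holds, then for every admissible $g$,*
$$\widehat{\mathcal D}_{n,\hat h_n}(g)\to\mathcal D_{KL}(f,g)\quad a.s.$$
*Conversely, if this convergence holds in probability for every admissible $g$, then (E) holds. When $f$ is itself admissible, convergence in probability for $g=f$ alone implies (E).*

The following lemma provides the uniform integrability needed for both theorems.

**Lemma 6.** *Under (H.2), almost surely and for every $0<a\le1$:*

*(i)* $\displaystyle\lim_{M\to\infty}\limsup_n\sup_{h\le1}\int_{G>M}|\hat f|\,G=0$;

*(ii)* $\displaystyle\lim_{M\to\infty}\limsup_n\sup_{h\le1}\int_{|\hat f|<e^{-M}}|\hat f|\log\frac1{|\hat f|}=0$;

*(iii)* $\displaystyle\lim_{M\to\infty}\limsup_n\sup_{h\ge a/n}\int|\hat f|\log^+(e^{-M}|\hat f|)=0$;

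*(iv)* $\displaystyle\limsup_n\sup_{h\le1/n}\int|\hat f|\,\big|\log(nh|\hat f|)\big|<\infty$.

*Proof.* (i) We first check that $|\varphi|_h*G^k\le CG^k$ for $h\le1$ and $k=1,2$. The sum $G_0$ of the first two terms of $G$ satisfies $G_0(y+hu)\le CG_0(y)(1+|u|)^{\rho+1}$, which handles these terms.

For a singular term, say at $z=0$, split $\int|\varphi_h(x-y)|(\log^+\frac1{|x|})^kdx$ at $|x|=|y|/2$. On the outer part the logarithm is at most $\log^+(2/|y|)$. On the inner part $|\varphi_h(x-y)|\le C/|y|$. Each part is thus at most $C(1+\log^+\frac1{|y|})^k$.

It follows that
$$\int_{G>M}|\hat f|\,G\le\frac Cn\sum_{i=1}^n\min\{G(X_i),\,G(X_i)^2/M\}.$$
The strong law and dominated convergence give (i).

(ii) By (8), the part of the integral over $\{G>B\}$ is at most $\int_{G>B}(2|\hat f|G+e^{-2G})$. By (i), this is small for large $B$. On the bounded set $\{G\le B\}$, the integrand is at most $Me^{-M}$ for $M\ge1$.

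(iii) Let $Q(u)=1/(\pi(1+u^2))$, so that $|\varphi|\le CQ$. Put
$$u_n=Q_{1/n}*\nu_n,\qquad \Phi_b(y)=y\log(1+y/b)\quad(b\ge1).$$
We claim that
$$\limsup_n\int\Phi_b(u_n)\le\int f\log\Big(1+\frac{1+f}b\Big)\quad a.s.\tag{9}$$
Since $u_n\le n$, changing one observation changes $\int\Phi_b(u_n)$ by at most $2(1+\log(1+n))/n$. By McDiarmid's inequality it suffices to bound the expectation.

Let $f_n=Q_{1/n}*f$. Then $\mathbb E[u_n(x)\mid X_1]\le1+f_n(x)$. By symmetry and the concavity of the logarithm,
$$\mathbb E\Phi_b(u_n(x))=\mathbb E\Big[Q_{1/n}(x-X_1)\log\Big(1+\frac{u_n(x)}b\Big)\Big]\le f_n(x)\log\Big(1+\frac{1+f_n(x)}b\Big).$$
The right side is a convex function of $f_n(x)$, so Jensen's inequality proves (9). The bound in (9) is finite and tends to $0$ as $b\to\infty$.

For $a/n\le h\le1/n$ we have $Q_h\le a^{-1}Q_{1/n}$. For $h>1/n$ we have $Q_h=Q_{h-1/n}*Q_{1/n}$, and $\Phi_b$ is convex. In both cases the integral in (iii) is at most $(C/a)\int\Phi_b(u_n)$, with $b=ae^M/C$. So (iii) follows from (9).

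(iv) For $h\le1/n$ we have $nh|\hat f|\le Cu_n$. The inequality $Q(s+t)\le2(1+t^2)Q(s)$ gives
$$\log\big(1+u_n(X_i+hu)\big)\le\log\big(1+u_n(X_i+s/n)\big)+\log\big(2+2(|u|+|s|)^2\big).$$
Integrate against $|\varphi(u)|Q(s)\,du\,ds$ and average over $i$. This yields
$$\int|\hat f|\log^+(nh|\hat f|)\le C+C\int\Phi_1(u_n),$$
which is bounded by (9).

For the negative part of the logarithm, let $V=Q_h*\nu_n$. Then
$$|\hat f|\log^+\frac1{nh|\hat f|}\le V+|\hat f|\log^+\frac1{nhV}.$$
Since $nhV(x)\ge Q((x-X_i)/h)$ for every $i$, the integral of the right side is at most $1+\int|\varphi|\log(1/Q)<\infty$. ∎

*Proof of Theorem 3.* By (i) and (ii) of Lemma 6, the integral of $\hat f(G+|\log\hat f|)$ over $\{0<\hat f<\varepsilon_n\}$ tends to $0$. In (a) and (b) we may therefore replace $\hat f1_{A_n}$ by $\hat f^+1_I$.

(a) By Lemma 6(i) and the bound $m\le\kappa$, it suffices to treat the truncations of $\ell$ at integer levels. For these, use Lemma 4 with $\Psi(x,y)=y^+\ell(x)1_I(x)$ if $\lambda>0$, and Lemma 5 if $\lambda=0$.

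(b) Part (a) handles the term in $\log g$. For integers $M$, apply Lemma 4 to
$$\Psi_M^\pm(x,y)=1_I(x)\,1_{\{y>0\}}\;y\min\{(\log y)^\pm,M\}.$$
By (ii) and (iii) of Lemma 6, the error caused by truncating at $M$ has an upper limit that tends to $0$ as $M\to\infty$. Hence the limits $\int\mathbb E\Psi_M^\pm(x,Y_\lambda(x))dx$ stay bounded in $M$. Monotone convergence then gives
$$\int_I\hat f^+\log\hat f^+\to\int\mathbb E\big[Y_\lambda^+\log Y_\lambda^+\big]=\int f\,\big[m(\lambda f)\log f+\eta(\lambda f)\big].$$

(c) Write
$$\widehat{\mathcal D}_{n,h}(g)=\log\frac1{nh}\int_{A_n}\hat f+\int_{A_n}\hat f\log(nh\hat f)-\int_{A_n}\hat f\log g .$$
By (a), the first integral tends to $\kappa$ and the third is bounded. The second is bounded by Lemma 6(iv). ∎

*Proof of Theorem 4.* Under (E), Theorem 1 shows that $(n,\hat h_n)$ is a.s. an $\infty$-sequence, and Theorem 3(b) applies.

For the converse, consider the Cauchy densities $Q_k$, $k=1,2,\dots$. They are admissible, and $Q_k\le1/k$. For $0<\lambda<\infty$,
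$$\mathcal D_\lambda(f,Q_k)-\mathcal D_{KL}(f,Q_k)=\int f\Big[(m(\lambda f)-1)\log\frac f{Q_k}+\eta(\lambda f)\Big].$$
By Lemma 3, this is positive if $\kappa=1$, and it tends to $+\infty$ with $k$ if $\kappa>1$. So it cannot vanish for all $k$.

By a diagonal argument, every subsequence has a further subsequence along which $\widehat{\mathcal D}_{n,\hat h_n}(Q_k)\to\mathcal D_{KL}(f,Q_k)$ a.s. for all $k$. By Theorem 3(b) and (c), $n\hat h_n$ has a.s. no finite limit point along it. Thus $n\hat h_n\to\infty$ in probability, and Theorem 1(b) gives (E).

The argument for $g=f$ is the same, since $\mathcal D_\lambda(f,f)=\int f\eta(\lambda f)>0$ for $0<\lambda<\infty$. ∎

**Remark 1.** Theorem 3(b) implies that
$$\sup_{a_n\le h\le b_n}|\widehat{\mathcal D}_{n,h}(g)-\mathcal D_{KL}(f,g)|\to0\quad a.s.$$
whenever $na_n\to\infty$ and $b_n\to0$. The consistency statements in [12, Theorem 3] and, for entropy, [1, Corollary 2.2] require a bounded Lipschitz density and $na_n/\log n\to\infty$. The latter also ties $\varepsilon_n$ to $a_n$. Here these requirements are replaced by the integrability condition (H.2). In particular, the modified bandwidth $\max(\hat h_n,n^{-1}\log n)$ gives a strongly consistent estimator whether or not (E) holds.

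**Remark 2.** Estimated parameters change nothing. Suppose that $\hat\theta\to\theta$ a.s., that $g_\theta$ is admissible, and that $|\log g_{\theta'}-\log g_\theta|\le C|\theta'-\theta|G$ on $I$ for $\theta'$ near $\theta$. Then $\widehat{\mathcal D}_{n,h}(g_{\hat\theta})-\widehat{\mathcal D}_{n,h}(g_\theta)\to0$ a.s., uniformly in $h\le1$, because $\int|\hat f|G$ is bounded by Lemma 6(i).

## 6. Applications to hypothesis testing and model selection

In this section we assume (H.2) and use the bandwidth $\hat h_n$.

### 6.1. Goodness-of-fit test

Suppose that the null hypothesis $f=g$ holds, with $g$ admissible. Theorems 1 and 3 give three almost sure behaviours of the test statistic:
$$\widehat{\mathcal D}_{n,\hat h_n}(g)\ \begin{cases}\to0&\text{under (E)},\\[2pt] \to\int f\,\eta(\pi Rf/c)>0&\text{under }(E_1),\\[2pt] \sim\kappa(1/\beta-1)\log n&\text{under }(E_\beta),\ \beta<1.\end{cases}$$
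In the last two cases, any test whose critical values tend to $0$ eventually rejects the true model.

### 6.2. Test for model selection

Let $g_1$ and $g_2$ be admissible, and put $\ell=\log(g_1/g_2)$. Write $\mathbb E\ell$ for $\mathbb E\ell(X_1)$, so that $\mathbb E\ell=\mathcal D_{KL}(f,g_2)-\mathcal D_{KL}(f,g_1)$. The estimate of this difference is
$$\Delta_n=\widehat{\mathcal D}_{n,\hat h_n}(g_2)-\widehat{\mathcal D}_{n,\hat h_n}(g_1)=\int_{A_n}\hat f_{n,\hat h_n}\,\ell .$$

In the manner of Vuong [17], the authors of [12] compare a studentized difference of estimated divergences with normal quantiles. They write their test for a finite partition. We consider the corresponding statistic $\sqrt n\,\Delta_n/\hat\xi$ built from their integral estimator. If $0<\hat\xi=o(\sqrt n)$, the test eventually selects $g_1$ when $\liminf\Delta_n>0$, and $g_2$ when $\limsup\Delta_n<0$.

**Theorem 5.** *The following statements hold almost surely.*

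*(a) If $\varphi\ge0$, or if (E) holds, then $\Delta_n\to\mathbb E\ell$. Under $(E_\beta)$ with $\beta<1$, $\Delta_n\to\kappa\,\mathbb E\ell$. In these cases the closer model is selected.*

*(b) Under $(E_1)$, $\Delta_n\to\int f\,m(\lambda f)\,\ell$ with $\lambda=\pi R/c$. If moreover $\kappa>1$ and $g_1=f$, there is an admissible $g_2\ne f$ for which this limit is negative.*

*(c) In all cases $\liminf\Delta_n\ge\mathbb E\ell^+-\kappa\,\mathbb E\ell^-$. So $g_1$ is selected whenever $\mathbb E\ell^+>\kappa\,\mathbb E\ell^-$.*

*(d) The constant $\kappa$ in (c) cannot be lowered. For every $1<r<\kappa$ there are $f$, $g_1$, $g_2$ with $\mathbb E\ell^+=r\,\mathbb E\ell^->0$ and $\lim\Delta_n<0$.*

*Proof.* By Theorem 1(a), every subsequence of $(n,\hat h_n)$ contains a $\lambda$-sequence for some $\lambda\in[0,\infty]$. Along it, $\Delta_n\to\int fm(\lambda f)\ell$ by Theorem 3(a). Since $1\le m\le\kappa$, this proves (c) and the case $\varphi\ge0$ of (a). The other limits in (a) and (b) follow because Theorem 1 identifies $\lambda$ as $\infty$, $0$ and $\pi R/c$ respectively.

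To finish (b), put $\bar m=\int fm(\lambda f)$ and $g_2=fm(\lambda f)/\bar m$. This density is admissible. Since (E) fails, $f$ is not essentially bounded. By Lemma 3, the function $m(\lambda f)$ exceeds $1$ on $\{f>0\}$ and has essential infimum $1$ there. It is therefore not constant, and $g_2\ne f$. The limit of $\Delta_n$ is $-\bar m\,\mathcal D_{KL}(g_2,f)<0$.

For (d), take $I=\mathbb R$ and an integer $N\ge1$. Let $f$ be the mixture, with equal weights, of the $\chi_1^2$ density and the uniform densities on
$$B_1=[-2-1/N,-2],\qquad B_2=[-4-N,-4].$$
Then $\psi(t)=\frac13(1-2it)^{-1/2}+O(1/t)$. So $(E_1)$ holds with $c=1/18$, and $\lambda=18\pi R$ does not depend on $N$.

Take $g_2=Q$ and $g_1=Qe^\ell$. Here $\ell=r\theta$ on $B_1$, $\ell=-\theta$ on $B_2$, $\ell$ is constant on $[-1,0]$, and $\ell=0$ elsewhere. For small $\theta>0$, the constant can be chosen so that $g_1$ is a density. As $f$ vanishes on $[-1,0)$, we have $\mathbb E\ell^+=r\,\mathbb E\ell^->0$ and
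$$\lim\Delta_n=\frac\theta3\Big[r\,m\Big(\frac{\lambda N}3\Big)-m\Big(\frac\lambda{3N}\Big)\Big].$$
By Lemma 3, the bracket tends to $r-\kappa<0$ as $N\to\infty$. ∎

The failure in (b) comes from discarding the negative part of the estimator, which inflates the mass near $x$ by the factor $m(\lambda f(x))$. This factor is constant when $\lambda$ is $0$ or $\infty$. For other values of $\lambda$ it is larger where observations are sparse, so the procedure favours models that put too much mass there.

## 7. An example: the Gamma family

Let $\varphi$ be the bias reduced Gaussian kernel, and let $f$ be the Gamma density with shape $\alpha$ and scale $2$. Take $I=(0,\infty)$, $\rho=1$ and $Z=\{0\}$. Then (H.2) holds, all Gamma densities are admissible, and $|\psi(t)|^2=(1+4t^2)^{-\alpha}$. Table 1 collects the conclusions of the preceding sections.

**Table 1.** Almost sure limits for Gamma data.

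| Shape | Bandwidth | Estimated KLD to the true model | Closer model selected |
|---|---|---|---|
| $\alpha>1/2$ | $n\hat h_n\to\infty$ | tends to $0$ | always |
| $\alpha=1/2$ | $n\hat h_n\to27\sqrt\pi/16$ | tends to a positive constant | not always |
| $\alpha<1/2$ | $\hat h_n\sim\text{const}\cdot n^{-1/(2\alpha)}$ | $\sim\kappa\big(\frac1{2\alpha}-1\big)\log n$ | always |

For $\alpha=1/2$, the false model can be taken in the Gamma family itself.

**Proposition 2.** *Let $f$ be the $\chi_1^2$ density, and let $g_s$ be the density of $sX_1$. There is an $s_*>1$ such that, for every $1<s\le s_*$, the test a.s. eventually selects $g_s$ over $f$.*

*Proof.* Let $\lambda=27\sqrt\pi/16$, and put
$$\bar m=\mathbb E\,m(\lambda f(X_1)),\qquad s_*=\mathbb E[X_1m(\lambda f(X_1))]/\bar m .$$
The density $f$ decreases from $\infty$ to $0$. So $x\mapsto m(\lambda f(x))$ is nondecreasing, with limits $1$ and $\kappa>1$. The covariance of $m(\lambda f(X_1))$ and $X_1$ is therefore positive, which gives $s_*>\mathbb EX_1=1$.

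We have $\log(f/g_s)(x)=\frac12[\log s-x(1-1/s)]$. By Theorem 5(b),
$$\Delta_n\to\frac{\bar m}2\big[\log s-s_*(1-1/s)\big].$$
The bracket vanishes at $s=1$, and its derivative $(s-s_*)/s^2$ is negative on $(1,s_*)$. ∎

With the ordinary Gaussian kernel and the same $\chi^2_1$ data, $n\hat h_n\to\sqrt\pi$. The KLD estimator is again inconsistent, but Theorem 5(a) shows that the test selects the closer model.

## 8. Conclusion

The condition $\int_T^{2T}|\psi|^2\to0$ is necessary and sufficient for the $L_1$ consistency of the cross-validated kernel density estimator. Under (H.2), it is also necessary and sufficient for the consistency of the KLD estimator built on it. At the boundary of this condition, bias reduction can reverse the outcome of model selection, and the positive mass $\kappa$ of the kernel gives the exact margin that rules this out. A lower bound of $n^{-1}\log n$ on the bandwidth restores the consistency of both estimation and selection.

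Our proofs use the smoothness of the kernel and the monotonicity of its Fourier transform. They do not cover compactly supported polynomial kernels such as the Epanechnikov kernel, and it would be interesting to know whether the same criterion holds for them.
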